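\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Ai}{Ai}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Which Atoms of a Semi-Discrete Frame Can Generate\\ the Output of a Scattering Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scattering networks are a mathematical model of feature extraction by deep convolutional neural networks. In the version due to Wiatowski and B\"olcskei \cite{WB}, any atom of the underlying semi-discrete frame may generate the output. The known theorems on energy conservation, however, need an output atom with non-zero mean. We study band-pass output atoms in smooth Parseval frames with one low-pass atom. If the low-pass atom is non-dispersive (e.g., symmetric or non-negative), energy is conserved if and only if no band-pass atom has fewer vanishing moments than the output atom. If the output atom $\phi_n$ depends on the layer $n$, and some atom of the frame has exactly one vanishing moment, the criterion is $\sum_n|\nabla\wh{\phi_n}(0)|^2/n=\infty$. Dispersion changes the answer: in the Daubechies frames other than Haar's, every non-zero signal loses energy, whichever wavelets generate the output. The main tool is a bound on the number of layers that energy can spend in one frequency octave.
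\end{abstract}

\section{Introduction}
A feature extractor should be insensitive to translations and small deformations of its input, and it should not achieve this by discarding the input. The usual way to express the second requirement is to ask that the features have the same energy as the signal. Mallat \cite{Mallat} established both kinds of property for networks that alternate wavelet filtering with the modulus and read out their features through a low-pass filter.

Wiatowski and B\"olcskei \cite{WB} replaced the wavelets by general semi-discrete frames. They also made a second change: the read-out filter of each layer is an arbitrary atom of the frame, and their stability theorem holds for every such choice. One may therefore read out through a wavelet and feed the low-pass channel into the next layer. This raises the question of which choices conserve energy.

One might expect that only low-pass atoms do. The modulus moves energy towards the zero frequency, and the existing proofs of conservation \cite{Mallat,Wald,CL,WGB,Getter} place the read-out filter there to collect it. A band-pass atom has to intercept the energy on its way. We show that it can intercept all of it, and we determine when it does.

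\paragraph*{Contributions}
For a class of frames in any dimension that includes the Haar, Battle--Lemari\'e, and spline framelet systems, we characterize the band-pass output atoms that conserve energy (Theorem~\ref{t1}). We then let the output atom vary with the layer, as \cite{WB} permits, and obtain a criterion of M\"untz type (Theorem~\ref{t2}). Finally, we show that conservation can be destroyed by changing only the phase of the low-pass atom (Theorem~\ref{t3}). To our knowledge, these are the first necessary and sufficient conditions for energy conservation with output atoms of mean zero.

\paragraph*{Notation and preparatory material}
We use $\wh f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$, $T_tf=f(\cdot-t)$, and $\tilde f=f(-\,\cdot)$. The closed ball of radius $r$ about the origin is $B_r$, and $A_r:=B_r\setminus B_{r/2}$. The Lebesgue measure of a set $Z$ is $|Z|$. For a countable family $s=\{s_q\}$ in $L^2(\Rd)$, put $|||s|||^2:=\sum_q\|s_q\|_2^2$. An atom $g$ has $j$ vanishing moments if $\wh g(\xi)=O(|\xi|^j)$ at the origin. The letters $c,C$ denote positive constants that depend only on the frame and may change from line to line. Further dependences are shown by subscripts.

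\section{The frame-based feature extractor}
We recall the construction of \cite{WB} in the case where all layers use the same Parseval frame $\Psi$. Its atoms $g_\la\in L^1(\Rd)\cap L^2(\Rd)$ are indexed by a countable set $\Lambda$ and satisfy
\begin{equation}\label{LP}
\sum_{\la\in\Lambda}|\wh{g_\la}(\xi)|^2=1\qquad\text{a.e.}
\end{equation}
A path is a finite word $q$ over $\Lambda$. We write $|q|$ for its length, $e$ for the empty path, and $\Lambda^*$ for the set of all paths. Signals are propagated according to
\[
U[e]f:=f,\qquad U[q\la]f:=|(U[q]f)*g_\la| .
\]
For each $n\ge1$ one selects an output atom $\phi_n:=g_{\la_n^*}$. Let $\QQ_n$ consist of the paths $(\la_1,\dots,\la_n)$ with $\la_i\ne\la_i^*$ for all $i$, and let $\QQ:=\bigcup_{n\ge0}\QQ_n$. The feature extractor is
\[
\Phi(f):=\{U[q]f*\phi_{|q|+1}\}_{q\in\QQ}.
\]
Put $W_n(f):=\sum_{q\in\QQ_n}\|U[q]f\|_2^2$. By \eqref{LP}, the features with $|q|=n$ have energy $W_n(f)-W_{n+1}(f)$. Hence
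\begin{equation}\label{energy}
|||\Phi(f)|||^2=\|f\|_2^2-W_\infty(f),\qquad W_\infty(f):=\lim_{n\to\infty}W_n(f).
\end{equation}
We call $\Phi$ \emph{lossless} if $|||\Phi(f)|||=\|f\|_2$ for all $f\in L^2(\Rd)$, and \emph{degenerate} if $\inf_{\|f\|_2=1}|||\Phi(f)|||=0$. Getter \cite[Theorem 1.4]{Getter} proved that $\Phi$ is lossless whenever $\phi_n=\phi$ for all $n$ and $\wh\phi(0)\neq0$.

\section{Regular frames}
The following definition describes smooth frames in which exactly one atom has non-zero mean.

\begin{definition}\label{reg}
Let $k\ge1$ be an integer. The Parseval frame $\Psi$ is \emph{regular of order $k$} if
\begin{enumerate}
\item[i)] the map $G:\Rd\to\ell^2(\Lambda)$, $G(\xi):=(\wh{g_\la}(\xi))_{\la}$, is smooth, and each of its derivatives is bounded;
\item[ii)] one atom, denoted $g_0$, is real-valued, with $\int g_0=1$ and $\int|x|^j|g_0(x)|dx<\infty$ for all $j\ge 0$;
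\item[iii)] the function $m:=1-|\wh{g_0}|^2$ satisfies $c\min(1,|\xi|)^{2k}\le m(\xi)\le C\min(1,|\xi|)^{2k}$.
\end{enumerate}
We call $g_0$ the low-pass atom and all other atoms band-pass.
\end{definition}

The vector $G^\circ:=(\wh{g_\la})_{\la\ne0}$ satisfies $\|G^\circ\|^2=m$. So every band-pass atom $g$ has at least $k$ vanishing moments, and some band-pass atom has exactly $k$. The atoms with exactly $k$ are those for which
\[
\nu(g):=\sum_{|\alpha|=k}|\partial^\alpha\wh g(0)|^2
\]
is positive. Condition iii) concerns only the modulus of $\wh{g_0}$. The next condition concerns its phase.

\begin{definition}
A regular frame of order $k$ is \emph{non-dispersive} if $e^{2\pi i\langle b,\xi\rangle}\wh{g_0}(\xi)=1+O(|\xi|^{2k})$, where $b:=\int xg_0(x)dx$.
\end{definition}

Every regular frame of order one is non-dispersive, and the order is one whenever $g_0\ge0$. A regular frame of any order is non-dispersive if $g_0$ is symmetric about a point, since then $e^{2\pi i\langle b,\xi\rangle}\wh{g_0}=\sqrt{1-m}$ near the origin.

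\begin{remark}
Let $\varphi$ and $\psi^l$ be the scaling function and the wavelets of an orthonormal multiresolution analysis \cite{Daub} or of a tight framelet system \cite{RS}, all real and rapidly decaying. The atoms $g_0=\varphi$ and $2^{jd}\psi^l(2^j\cdot)$, $j\ge0$, satisfy \eqref{LP}, i), and ii). The Haar and B-spline framelet systems, and their tensor products, give regular frames of order one. The Battle--Lemari\'e and Daubechies wavelets with exactly $k$ vanishing moments give regular frames of order $k$. The Battle--Lemari\'e frames are non-dispersive.
\end{remark}

\section{Main results}
In this section and in the appendices, $\Psi$ is regular of order $k$ and all output atoms are band-pass. We begin with a single output atom.

\begin{theorem}\label{t1}
Let $\phi_n=\phi$ for all $n$.
\begin{enumerate}
\item[i)] If $\phi$ has exactly $k$ vanishing moments and $\Psi$ is non-dispersive, then $\Phi$ is lossless.
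\item[ii)] If $\phi$ has more than $k$ vanishing moments, then $\Phi$ is degenerate. Moreover, $|||\Phi(f)|||<\|f\|_2$ for every $f\in L^2(\Rd)$ with $\|f*\phi\|_2<\|f\|_2$.
\end{enumerate}
\end{theorem}

In the two-dimensional Haar frame, for example, a horizontal or vertical wavelet collects the entire energy of every signal. With a diagonal wavelet as output atom, every non-zero signal loses energy.

\begin{theorem}\label{t2}
If $\Psi$ is non-dispersive and
\begin{equation}\label{muntz}
\sum_{n\ge1}\frac{\nu(\phi_n)}{n}=\infty,
\end{equation}
then $\Phi$ is lossless. If $k=1$ and the series converges, then $\Phi$ is degenerate. For frames of order one, $\Phi$ is therefore lossless if and only if $\sum_n|\nabla\wh{\phi_n}(0)|^2/n=\infty$.
\end{theorem}

To continue the example, use a fixed horizontal wavelet in the layers $n\in S$ and a diagonal wavelet in the others. Energy is conserved exactly when $\sum_{n\in S}1/n=\infty$. The primes suffice, and the squares do not.

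The next theorem shows that the hypothesis on dispersion cannot be dropped.

\begin{theorem}\label{t3}
Let $d=1$, $k\ge2$, and $\int(x-b)^3g_0(x)dx\neq0$. For every choice of band-pass output atoms, $\Phi$ is degenerate, and $|||\Phi(f)|||<\|f\|_2$ whenever $f*g_0\ne0$. The hypothesis holds for all extremal-phase Daubechies frames with $k\ge2$.
\end{theorem}

Take a Battle--Lemari\'e frame with $k\ge2$ and one of its wavelets as output atom. By Theorem~\ref{t1}, $\Phi$ is lossless. Now multiply $\wh{g_0}(\xi)$ by $e^{i\sin^3\xi}$. The frame stays regular and no $|\wh{g_\la}|$ changes, but by Theorem~\ref{t3} every non-zero signal loses energy. Thus no condition on the moduli $|\wh{g_\la}|$ alone can characterize conservation.

The losses in these examples are caused by the non-linearity. Without the modulus, a fixed output atom would give $W_n(f)=\int(1-|\wh\phi|^2)^n|\wh f|^2$, which tends to zero as soon as $\wh\phi\ne0$ a.e.

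Theorems~\ref{t1} and~\ref{t2} are proved in Appendix~\ref{aD}. They rest on Proposition~\ref{occ}, which says that energy spends at most $Cr^{-2k}$ layers in the octave $A_r$. In the non-dispersive case we deduce that the energy at depth $n$ is concentrated at frequencies of size $n^{-1/(2k)}$. There $|\wh{\phi_n}|^2$ is typically of size $\nu(\phi_n)/n$, up to a summable error, which accounts for \eqref{muntz}. Theorem~\ref{t3} is proved in Appendix~\ref{aE} by comparison with a self-similar profile, the square of the Airy function cut off at its largest zero.

\section{Relation to earlier results}
Energy conservation was proved for admissible wavelets in \cite{Mallat}, for further one-dimensional wavelets in \cite{Wald}, for uniform covering frames in \cite{CL}, and under analyticity and high-pass conditions in \cite{WGB}. The closest earlier work is \cite{Getter}, where the only condition on the Parseval frame is $\wh\phi(0)\neq0$. In the other direction, \cite[Appendix A]{WGB} gives a network that maps a non-zero signal to zero, and \cite{FG} points to this example to explain the role of the condition $\wh\phi(0)\ne0$. The simplest obstruction occurs when $\wh{g_0}=1$ near the origin: a non-negative signal of small bandwidth then stays in the low-pass channel forever. Theorems~\ref{t1}--\ref{t3} treat frames without such a spectral gap. They show that $\wh\phi(0)\ne0$ is not necessary, and they identify the conditions that replace it.

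Several ingredients of our proofs are known. The monotonicity of translation differences along the network and the positivity of autocorrelations are the basis of \cite{Getter}; related inequalities appear in \cite{Mallat,Wald,WGB}. Step 2 in the proof of Proposition~\ref{occ} adapts Wiener's argument for positive definite functions \cite{Shapiro}. Inequality \eqref{DS} is of the type used by Donoho and Stark \cite{DS}. The distinction between dispersive and non-dispersive kernels comes from the study of linear convolution powers \cite{Thomee}.

Our classification has limits. For a fixed output atom it is complete for all non-dispersive regular frames, and for all regular frames with $d=1$ and $k\le2$. We do not settle output atoms with exactly $k$ vanishing moments in the dispersive frames not covered by Theorem~\ref{t3}. We also leave open the necessity of \eqref{muntz} for $k\ge2$, and the case of frames with several atoms of non-zero mean.

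\appendices
\section{Trees and monotone quantities}
Fix $f\in L^2(\Rd)$. Write $u_q:=U[q]f$ and $v_{q\la}:=u_q*g_\la$, so that $u_q=|v_q|$ for $q\ne e$. A \emph{tree} is a non-empty set $\TT\subseteq\Lambda^*$ that contains all prefixes of its elements. Set
\[
\TT_n:=\TT\cap\Lambda^n,\qquad \partial\TT:=\{q\la\notin\TT: q\in\TT\},\qquad \Delta(\TT):=\sum_{q\in\partial\TT}\|v_q\|_2^2 .
\]
Each path outside $\TT$ has exactly one prefix in $\partial\TT$. By \eqref{LP} and \eqref{energy}, applied below these prefixes,
\begin{equation}\label{outside}
\sum_{q\in\Lambda^n\setminus\TT}\|u_q\|_2^2\le\Delta(\TT),\qquad
\sum_{q\in\QQ\setminus\TT}\|u_q*\phi_{|q|+1}\|_2^2\le\Delta(\TT).
\end{equation}
For $t\in\Rd$ and $r>0$, define
\[
D_t(u):=\tfrac12\|u-T_tu\|_2^2=\int(1-\cos2\pi\langle t,\xi\rangle)|\wh u|^2d\xi,\qquad
E_r(u):=\int\big(1-e^{-|\xi|^2/r^2}\big)|\wh u|^2d\xi .
\]
The weight in $E_r$ lies between $\frac12\min(1,|\xi|/r)^2$ and $\min(1,|\xi|/r)^2$. Therefore
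\begin{equation}\label{compare}
D_t(u)\le C(1+r|t|)^2E_r(u),\qquad E_r(u)\le E_s(u)\le 2(r/s)^2E_r(u)\quad(s\le r).
\end{equation}

\begin{lemma}\label{mono}
Let $E$ be $D_t$ or $E_r$, and let $\TT$ be a tree. Then $E(u_q)\le E(v_q)$ for $q\neq e$, the sum $\sum_{q\in\TT_n}E(u_q)$ is non-increasing in $n$, and
\[
\sum_{q\in\partial\TT,\,|q|>n}E(v_q)+\sum_{q\in\TT,\,|q|>n}\big(E(v_q)-E(u_q)\big)\le\sum_{q\in\TT_n}E(u_q).
\]
\end{lemma}
\begin{proof}
The reverse triangle inequality gives $D_t(|v|)\le D_t(v)$. The same holds for $E_r$, which is a Gaussian average of the $D_t$. By \eqref{LP}, $\sum_\la E(v_{q\la})=E(u_q)$. Sum this identity over $q\in\TT_i$ and telescope over $i\ge n$.
\end{proof}

We will also use the weight $\rho_\ell(x):=(1+|x|/\ell)^{-d-1}$. It satisfies $|\rho_\ell(x-y)/\rho_\ell(x)-1|\le(1+|y|/\ell)^{d+1}-1$. So if $\int(1+|y|)^{d+1}|\kappa(y)|dy<\infty$, dominated convergence yields
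\begin{equation}\label{slow}
\frac{\kappa*\rho_\ell}{\rho_\ell}\longrightarrow\int\kappa\qquad\text{uniformly on $\Rd$ as }\ell\to\infty .
\end{equation}

\section{The occupation bound}
The next estimate involves all paths, so it does not depend on the output atoms. It holds with or without dispersion.

\begin{proposition}\label{occ}
Let $0\le f\in L^2(\Rd)$ and $\Gamma:=\sum_{q\in\Lambda^*}|\wh{u_q}|^2$. For $0<r\le1\le R$,
\[
\int_{A_r}\Gamma\le Cr^{-2k}E_r(f),\qquad \int_{B_R\setminus B_1}\Gamma\le CR^dE_1(f).
\]
\end{proposition}

We first need a multiplier estimate. For a complex measure $\omega$ on $\Rd$, let $\|\omega\|_{(r)}:=\int(1+r|t|)^2d|\omega|(t)$. This norm is submultiplicative under convolution.

\begin{lemma}\label{res}
Let $0<r\le1$ and $\eps=r^{2k}$. Then $p:=\eps/(\eps+m)$ is the Fourier transform of a measure $\omega$ with $\|\omega\|_{(r)}\le C$.
\end{lemma}
\begin{proof}
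We have $m=1-\wh a$, where $a=g_0*\tilde g_0$ and $\|a\|_{(1)}<\infty$. Using an approximate identity, choose $\theta_1\in C_c^\infty(\Rd)$ such that the function $a_1$ with $\wh{a_1}=(1-\theta_1)\wh a$ has $\|a_1\|_{(1)}\le\frac12$. Let $\theta\in C_c^\infty(\Rd)$ equal one on the support of $\theta_1$. Then
\[
(1-\theta)p=\eps(1-\theta)\sum_{n\ge0}(1+\eps)^{-n-1}\,\wh{a_1}^{\,n}.
\]
This is the transform of a measure whose norm $\|\cdot\|_{(1)}$, and hence $\|\cdot\|_{(r)}$, is at most $C$.

For the remaining part, put $m_r(\xi):=r^{-2k}m(r\xi)$ and $P(\xi):=(\theta p)(r\xi)=\theta(r\xi)/(1+m_r(\xi))$. On the support of $P$ we have $r(1+|\xi|)\le C$. Since $m$ is smooth and satisfies Definition~\ref{reg} iii), on that support
\[
1+m_r\ge c(1+|\xi|)^{2k},\qquad|\partial^\alpha m_r|\le C_\alpha(1+|\xi|)^{2k-|\alpha|}.
\]
Hence $|\partial^\alpha P|\le C_\alpha(1+|\xi|)^{-2k-|\alpha|}$, uniformly in $r$. Split $P$ smoothly into pieces on which $1+|\xi|$ is comparable to $2^l$, $l\ge0$. After integration by parts, the inverse transform of the $l$-th piece is bounded by $C2^{l(d-2k)}(1+2^l|t|)^{-d-3}$. Summing over $l$ shows that the inverse transform of $P$ has $\|\cdot\|_{(1)}\le C$. By rescaling, that of $\theta p$ has $\|\cdot\|_{(r)}\le C$.
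\end{proof}

\begin{proof}[Proof of Proposition~\ref{occ}]
Assume $f\ne0$, fix $\beta\in(0,1)$, and set
\[
\Gamma_0:=\sum_q\beta^{|q|}|\wh{u_q}|^2,\qquad M:=\sup_{0<r\le1}\frac{r^{2k}}{E_r(f)}\int_{A_r}\Gamma_0 .
\]
We have $M<\infty$, since $\Gamma_0\in L^1(\Rd)$ and $E_r(f)\ge E_1(f)>0$. We prove the two bounds for $\Gamma_0$ with constants independent of $\beta$. The proposition then follows by monotone convergence.

Fix $r\in(0,1]$, let $\eps$ and $p$ be as in Lemma~\ref{res}, and put
\[
h:=1-p=\frac{m}{\eps+m},\qquad j:=d+2,\qquad\sigma:=\eps h^j\Gamma_0\ge0 .
\]

\emph{Step 1: $\sigma$ is positive definite up to a controlled error.} We weight each path according to how recently it has used band-pass atoms. Let $w_0(q):=\beta^{|q|}$, and for $1\le i\le j$ let
\[
w_i(e):=0,\qquad w_i(q0):=\frac{w_i(q)}{1+\eps},\qquad w_i(q\la):=\frac{w_{i-1}(q)}{1+\eps}\quad(\la\ne0).
\]
By induction, $0\le w_i(q)\le\max\{\beta,(1+\eps)^{-1}\}^{|q|}$. So the series
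\[
\Gamma_i:=\sum_qw_i(q)|\wh{u_q}|^2,\qquad\eta_i:=\sum_{q\ne e}w_i(q)\big(|\wh{u_q}|^2-|\wh{v_q}|^2\big)
\]
converge in $L^1(\Rd)$. Sorting the paths by their last letter gives
\begin{equation}\label{rec}
(1+\eps)(\Gamma_i-\eta_i)=(1-m)\Gamma_i+m\Gamma_{i-1},\qquad 1\le i\le j.
\end{equation}
Equivalently, $\eps\Gamma_i=h\,\eps\Gamma_{i-1}+(1+\eps)p\,\eta_i$. Iterating,
\begin{equation}\label{sigma}
\sigma=\eps\Gamma_j-(1+\eps)\sum_{i=1}^jh^{j-i}p\,\eta_i .
\end{equation}
Every $u_q$ is non-negative, so $\Gamma_i$ is even and $\wh{\Gamma_i}(t)=\sum_qw_i(q)\langle u_q,T_tu_q\rangle\ge0$. Since $g_0$ is real, $m$ is even. Hence $\sigma$ is even, and by \eqref{rec} so is $\eta_i$. As $\|u_q\|_2=\|v_q\|_2$, it follows that
\[
\wh{\eta_i}(t)=\sum_{q\ne e}w_i(q)\big(D_t(v_q)-D_t(u_q)\big).
\]
Lemma~\ref{mono} for $\TT=\Lambda^*$, together with $w_i\le1$ and \eqref{compare}, gives $0\le\wh{\eta_i}(t)\le C(1+r|t|)^2E_r(f)$. By Lemma~\ref{res}, each $h^{j-i}p$ is the transform of a measure with $\|\cdot\|_{(r)}\le C$. Thus \eqref{sigma} yields
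\begin{equation}\label{apd}
\wh\sigma(t)\ge-C(1+r|t|)^2E_r(f),\qquad t\in\Rd .
\end{equation}

\emph{Step 2: comparison of balls.} Fix a smooth even function $\chi$ supported in $B_1$ with $0\le\chi\le1$, $\chi\ge c$ on $B_{1/2}$, and $\wh\chi\ge0$. A multiple of the convolution square of a radial bump will do. For $0<s\le r$ and $\xi_0\in\Rd$, \eqref{apd} gives
\[
\int\Big[\chi\Big(\frac{\xi-\xi_0}s\Big)-\chi\Big(\frac\xi s\Big)\Big]\sigma(\xi)d\xi
=-\int s^d\wh\chi(st)\big(1-\cos2\pi\langle t,\xi_0\rangle\big)\wh\sigma(t)dt\le C(r/s)^2E_r(f).
\]
For $r'\ge s$, cover $B_{r'}$ by $C(r'/s)^d$ balls of radius $s/2$ to obtain
\begin{equation}\label{wiener}
\int_{B_{r'}}\sigma\le C(r'/s)^d\Big(\int_{B_s}\sigma+(r/s)^2E_r(f)\Big).
\end{equation}

\emph{Step 3: absorption.} Let $s\le r$. On $A_s$ we have $h\le m/\eps\le C(s/r)^{2k}$. By the definition of $M$ and \eqref{compare},
\[
\int_{A_s}\sigma\le CM(s/r)^{2k(j-1)-2}E_r(f)\le CM(s/r)^{2d}E_r(f).
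\]
Summing over $s,s/2,s/4,\dots$, we get
\begin{equation}\label{small}
\int_{B_s}\sigma\le CM(s/r)^{2d}E_r(f).
\end{equation}
On $A_r$ we have $h\ge c$. So \eqref{wiener} with $r'=r$ and $s=r/K$, $K\ge1$, gives
\[
r^{2k}\int_{A_r}\Gamma_0\le C\big(K^{-d}M+K^{d+2}\big)E_r(f).
\]
Since $r$ was arbitrary, $M\le CK^{-d}M+CK^{d+2}$. Choosing $K$ large yields $M\le C$, which is the first bound. For the second, use \eqref{wiener} and \eqref{small} with $r=s=1$ and $r'=R$, and note that then $h\ge c$ outside $B_1$.
\end{proof}

\section{Concentration in frequency and space}
Put $L_n:=n^{1/(2k)}$. After the removal of some branches of small total energy, the signals at depth $n$ live at the spatial scale $L_n$.

\begin{proposition}\label{conc}
Let $f\ge0$, $\|f\|_2=1$, and $R\ge1$. There is a tree $\TT$ with $\Delta(\TT)\le4E_R(f)$ such that
\begin{equation}\label{freq}
\sum_{q\in\TT_n}E_{K/L_n}(u_q)\le C_RK^{-2}\qquad\text{for } n\ge1,\ 1\le K\le L_n^{1/2}.
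\end{equation}
If $\wh{g_0}(\xi)=1+O(|\xi|^{2k})$, then in addition
\begin{equation}\label{space}
\limsup_{n\to\infty}\sum_{q\in\TT_n}\int_{|x|>KL_n}u_q^2\,dx\le C_RK^{-1}\qquad\text{for }K\ge1 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the tree.} Start with $e\in\TT$. Given $q\in\TT$, include $q0$. For $\la\ne0$, include $q\la$ if and only if at least half of the energy of $\wh{v_{q\la}}$ lies in $B_R$. For $q\in\partial\TT$ we then have $\|v_q\|_2^2\le4E_R(v_q)$, so $\Delta(\TT)\le4E_R(f)$ by Lemma~\ref{mono}.

Write $\mu_n:=\sum_{q\in\TT_n}|\wh{u_q}|^2$, so that $\int\mu_n\le1$. Fix $N\ge1$ and $L:=L_N$. Below, $\sum_s$ runs over the numbers $s=2^{-l}$ in $(1/L,1]$. There are at most $C\log2N$ of them, and the corresponding $A_s$ cover $B_1\setminus B_{1/L}$. Proposition~\ref{occ} gives
\[
\sum_{n<N}\int_{B_R}m\mu_n\le CNL^{-2k}+\sum_sC+CR^d\le C_R\log2N .
\]
Next, $m\mu_n=\sum_{q\in\TT_n}\sum_{\la\ne0}|\wh{v_{q\la}}|^2$. A term with $q\la\in\TT$ has at least half of its integral in $B_R$. The other terms have total integral at most $\Delta(\TT)\le4$. So $\sum_{n<N}\int_{\Rd}m\mu_n\le C_R\log2N$. Since $m\ge c$ outside $B_1$,
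\begin{equation}\label{high}
\sum_{n<N}\int_{|\xi|>1}\mu_n\le C_R\log2N .
\end{equation}

\emph{Step 2: frequency.} Let $\EE_n(r):=\sum_{q\in\TT_n}E_r(u_q)$. Proposition~\ref{occ}, applied to each $u_q$ with $q\in\TT_n$, gives $\sum_{i\ge n}\int_{A_s}\mu_i\le Cs^{-2k}\EE_n(s)$. By Lemma~\ref{mono}, $\EE_{n+N}(r)$ is at most the mean of $\EE_i(r)$ over $n\le i<n+N$. Split the frequencies into $B_{1/L}$, the $A_s$, and the complement of $B_1$. For $n\in\{0,N\}$ and $r>0$ this gives
\begin{equation}\label{boot}
\EE_{n+N}(r)\le(rL)^{-2}+C\sum_s\min(1,s/r)^2(sL)^{-2k}\EE_n(s)+C_R\frac{\log2N}N .
\end{equation}
First take $n=0$. Using $\EE_0\le1$ and $\min(1,s/r)^2(sL)^{-2k}\le(rL)^{-1}(sL)^{-1}$, we get
\[
\EE_N(r)\le C(rL)^{-1}+C_RN^{-1}\log2N\qquad(r\ge1/L).
\]
Hence $\sum_s\EE_N(s)\le C_R$. Now take $n=N$ in \eqref{boot} and use $\min(1,s/r)^2(sL)^{-2k}\le(rL)^{-2}$. Then
\[
\EE_{2N}(r)\le C_R\big((rL)^{-2}+N^{-1}\log2N\big)\qquad(r>0).
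\]
For $n\ge2$, \eqref{freq} follows with $N=\lfloor n/2\rfloor$ and $r=K/L_n$, because $K^{-2}\ge n^{-1/2}$. The case $n=1$ is trivial.

\emph{Step 3: space.} The quantity $S_\zeta(u):=\int(1-\cos2\pi\langle\zeta,x\rangle)|u|^2dx$ is non-negative and is unchanged by the modulus. By Plancherel's theorem,
\begin{equation}\label{Sinc}
\sum_\la S_\zeta(u*g_\la)-S_\zeta(u)=\operatorname{Re}\int\big\langle G(\xi),G(\xi)-G(\xi+\zeta)\big\rangle\,\wh u(\xi)\overline{\wh u(\xi+\zeta)}\,d\xi .
\end{equation}
Taylor's theorem and the hypothesis on $\wh{g_0}$ give
\[
|\nabla\wh{g_0}|\le C\min(1,|\xi|)^{2k-1},\qquad\|G^\circ\|\le C\min(1,|\xi|)^k,\qquad\|\nabla G^\circ\|\le C\min(1,|\xi|)^{k-1}.
\]
So the inner product in \eqref{Sinc} is at most $C|\zeta|\min(1,|\xi|+|\zeta|)^{2k-1}$ in modulus. Using $2|\wh u(\xi)\wh u(\xi+\zeta)|\le|\wh u(\xi)|^2+|\wh u(\xi+\zeta)|^2$, we bound \eqref{Sinc} by $C|\zeta|\int\min(1,|\xi|+2|\zeta|)^{2k-1}|\wh u|^2$.

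Let $|\zeta|\le1/L$. Sum over $u=u_q$ with $q\in\TT$, $|q|<N$, and drop the non-negative terms belonging to $\partial\TT$. Proposition~\ref{occ} and \eqref{high} give
\[
\sum_{q\in\TT_N}S_\zeta(u_q)\le S_\zeta(f)+C|\zeta|\Big(NL^{1-2k}+\sum_ss^{-1}+C_R\log2N\Big)\le S_\zeta(f)+C_R|\zeta|L .
\]
Average over $\zeta\in B_{1/(KL)}$. For $|x|>KL$, the mean of $1-\cos2\pi\langle\zeta,x\rangle$ is at least $c$. Since $S_\zeta(f)\to0$ as $\zeta\to0$, \eqref{space} follows.
\end{proof}

\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{aD}
Let $\nu_n:=\nu(\phi_{n+1})$, and let $P_n$ be the Taylor polynomial of degree $k$ of $\wh{\phi_{n+1}}$ at the origin. It is homogeneous of degree $k$. By Definition~\ref{reg} i),
\begin{equation}\label{taylor}
|\wh{\phi_{n+1}}(\xi)-P_n(\xi)|\le C|\xi|^{k+1},\qquad|P_n(\xi)|^2\le C\nu_n|\xi|^{2k},
\end{equation}
uniformly in $n$.

\emph{Conservation.} Assume that $\Psi$ is non-dispersive and that \eqref{muntz} holds. This covers Theorem~\ref{t1} i) and the first claim of Theorem~\ref{t2}. Translating $g_0$ only translates each $u_q$, so we may assume $b=0$. By dominated convergence, $W_\infty(f)$ is the sum of the energies lost by the non-negative signals $u_q$, $q\in\QQ_1$, in the network with output atoms $\phi_2,\phi_3,\dots$. That sequence again satisfies \eqref{muntz}. It therefore suffices to treat $f\ge0$ with $\|f\|_2=1$.

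Suppose that $W_\infty(f)=6\eps>0$. Choose $R$ with $4E_R(f)\le\eps$, and take $\TT$ from Proposition~\ref{conc}. By \eqref{outside}, the function
\[
\mu'_n:=\sum_{q\in\QQ_n\cap\TT}|\wh{u_q}|^2
\]
has integral between $5\eps$ and $1$. By \eqref{freq} and \eqref{space}, there is $K$ such that, for all large $n$,
\[
\int_{|\xi|>K/L_n}\mu_n'\le\eps,\qquad\sum_{q\in\TT_n}\int_{|x|>KL_n}u_q^2\le\eps .
\]
For $\delta>0$, let $Z_n:=\{\xi\in B_{K/L_n}:|P_n(\xi)|^2<\delta\nu_n/n\}$. By homogeneity,
\[
L_n^d|Z_n|=\big|\{\xi\in B_K:|P_n(\xi)|^2<\delta\nu_n\}\big| .
\]
This tends to zero with $\delta$, uniformly in $n$. Indeed, $Z_n$ is empty if $\nu_n=0$. Otherwise $P_n/\sqrt{\nu_n}$ belongs to a fixed compact set of non-zero polynomials, each of which vanishes only on a null set. Splitting $u$ at $|x|=KL_n$ and applying the Cauchy--Schwarz inequality to the inner part gives
\begin{equation}\label{DS}
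\int_{Z_n}|\wh u|^2\le2|Z_n|\,|B_{KL_n}|\,\|u\|_2^2+2\int_{|x|>KL_n}|u|^2 .
\end{equation}
We can thus fix $\delta$ such that $\int_{Z_n}\mu_n'\le3\eps$ for all large $n$. Then $\mu_n'$ has mass at least $\eps$ on $B_{K/L_n}\setminus Z_n$. On this set, \eqref{taylor} gives $|\wh{\phi_{n+1}}|^2\ge\delta\nu_n/(2n)-C_Kn^{-1-1/k}$. Hence
\[
W_n(f)-W_{n+1}(f)\ge\frac{\eps\delta\nu_n}{2n}-C_Kn^{-1-1/k}
\]
for all large $n$. The left-hand side is summable, which contradicts \eqref{muntz}.

\emph{Degeneracy.} Assume either that all $\nu_n$ vanish, or that $k=1$ and $\sum_{n\ge1}\nu_n/n<\infty$. We show that
\begin{equation}\label{loss}
|||\Phi(f)|||\to0\quad\text{as}\quad E_1(f)\to0,\qquad\text{uniformly over } f\ge0\text{ with }\|f\|_2=1 .
\end{equation}
Dilating a fixed non-negative function then shows that $\Phi$ is degenerate.

Take $\TT$ from Proposition~\ref{conc} with $R=1$. Let $N$ be a power of two, and put
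\[
L:=L_N,\qquad K:=L^{1/(2k+2)},\qquad r:=K/L .
\]
Consider the features $u_q*\phi_{|q|+1}$ with $q\in\QQ\cap\TT$ and $N\le|q|<2N$. Each is a signal $v_{q'}$ with $q'\in\partial(\QQ\cap\TT)$ and $|q'|>N$. By Lemma~\ref{mono} and \eqref{freq}, their total energy at frequencies outside $B_r$ is at most $2\EE_N(r)\le CK^{-2}$.

Under either assumption, \eqref{taylor} gives $|\wh{\phi_{n+1}}|^2\le C(\nu_n|\xi|^2+|\xi|^{2k+2})$. Moreover, $\int_{B_r}|\xi|^2\mu_n\le2r^2\EE_N(r)\le CL^{-2}$ for $n\ge N$. So the energy of the same features inside $B_r$ is at most
\[
CL^{-2}\sum_{n=N}^{2N-1}\nu_n+CNr^{2k+2}\le C\sum_{n=N}^{2N-1}\frac{\nu_n}n+\frac CL .
\]
Here we used that $L^2=N$ unless all $\nu_n$ vanish. Both bounds are independent of $f$ and summable over the powers of two. Given $\eps>0$, there is therefore $N_0$ such that the features with $q\in\QQ\cap\TT$ and $|q|\ge N_0$ have energy at most $\eps$.

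Since $|\wh{\phi_n}|^2\le m\le C(1-e^{-|\xi|^2})$, Lemma~\ref{mono} shows that each of the first $N_0$ layers contributes at most $CE_1(f)$. By \eqref{outside}, the paths outside $\TT$ contribute at most $4E_1(f)$. Thus $|||\Phi(f)|||^2\le\eps+(CN_0+4)E_1(f)$. This proves \eqref{loss} and completes the proof of Theorem~\ref{t2}.

\emph{Loss for individual signals.} It remains to prove the last claim of Theorem~\ref{t1} ii). If $\|f*\phi\|_2<\|f\|_2$, then $f_0:=u_q$ is non-zero for some $q\in\QQ_1$. Define
\begin{equation}\label{iter}
f_{i+1}:=|f_i*g_0|,\qquad i\ge0 .
\end{equation}
Each $f_i$ is a non-negative signal on a path in $\QQ$. Since the output atom is the same in all layers, $W_\infty(f)\ge W_\infty(f_i)$.

Given $\delta\in(0,1)$, \eqref{slow} provides $\ell$ with $\tilde g_0*\rho_\ell\ge(1-\delta)\rho_\ell$. Then
\[
\langle f_{i+1},\rho_\ell\rangle\ge\langle f_i,\tilde g_0*\rho_\ell\rangle\ge(1-\delta)\langle f_i,\rho_\ell\rangle .
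\]
So no $f_i$ vanishes, and $\|f_i\|_2^{1/i}\to1$. It follows that
\[
\frac{\int m|\wh{f_i}|^2}{\|f_i\|_2^2}=1-\frac{\|f_{i+1}\|_2^2}{\|f_i\|_2^2}
\]
tends to zero along a subsequence. As $m$ is bounded below outside each neighborhood of the origin, $E_1(f_i/\|f_i\|_2)\to0$ along this subsequence. By \eqref{loss} and positive homogeneity, $W_\infty(f_i)>0$ for some $i$. \qed

\section{Proof of Theorem \ref{t3}}\label{aE}
The paths $(0,\dots,0)$ belong to $\QQ$, so it suffices to study the iteration \eqref{iter} for $0\le f_0\in L^2(\R)$. We show that $\lim_i\|f_i\|_2$ is positive whenever $f_0\ne0$, and that its ratio to $\|f_0\|_2$ can be arbitrarily close to one. Taking $f_0=|f*g_0|$ and $f_0=f$, respectively, gives the two conclusions.

After a translation, $b=0$. Since $m=O(\xi^4)$, we also have $\int x^2g_0=0$. After a reflection, $\gamma:=\frac16\int x^3g_0>0$. The measure $\tilde g_0-\delta_0$ has vanishing moments of orders $0$, $1$, and $2$. Integrating it three times from $-\infty$, we obtain a bounded, rapidly decaying real function $\kappa$ with
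\[
\tilde g_0=\delta_0+\kappa''',\qquad\int\kappa=-\frac16\int x^3\tilde g_0=\gamma .
\]
By \eqref{slow}, a multiple $\rho$ of some $\rho_\ell$ is a probability density with $\kappa*\rho\ge0$.

Let $y_0<0$ be the largest zero of the Airy function. Put $F(y):=\Ai(y)^2$ for $y>y_0$ and $F(y):=0$ otherwise. From $\Ai''=y\Ai$ one gets the classical equation $(\Ai^2)'''=4y(\Ai^2)'+2\Ai^2$ \cite[\S9.11(i)]{NIST}. The functions $F$ and $F'$ are continuous, while $F''$ jumps upwards at $y_0$. Hence, in the sense of distributions,
\[
F'''=4yF'+2F+2\Ai'(y_0)^2\delta_{y_0}.
\]
For $t>0$ define
\[
V_t(x):=c_0\,t^{-1/6}F\big(x/(12\gamma t)^{1/3}\big),
\]
where $c_0>0$ is chosen so that $\|V_t\|_2=1$ for all $t$. Let a dot denote $\partial_t$, and write $y=x/(12\gamma t)^{1/3}$. Then $\dot V_t=-\frac{c_0}{12}t^{-7/6}(4yF'+2F)$, so
\begin{equation}\label{airy}
\dot V_t+\gamma V_t'''\quad\text{is a positive multiple of a Dirac mass.}
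\end{equation}
The functions $F,F',F''$ are bounded and rapidly decaying. By scaling, $\|\partial_x\dot V_t\|_2=Ct^{-4/3}$ and $\|\ddot V_t\|_2=Ct^{-2}$.

Set $z_n:=V_n*\rho$, so that $z_n\ge0$ and $\|z_n\|_2\le1$. By \eqref{airy} and $\kappa*\rho\ge0$,
\[
\tilde g_0*z_{n+1}=\rho*\big(V_{n+1}+\kappa*V_{n+1}'''\big)\ge\rho*\big(V_{n+1}-\gamma^{-1}\kappa*\dot V_{n+1}\big)=z_n+\rho*b_n,
\]
where
\[
b_n:=\big(V_{n+1}-V_n-\dot V_{n+1}\big)+\big(\dot V_{n+1}-\gamma^{-1}\kappa*\dot V_{n+1}\big).
\]
The first bracket has $L^2$-norm at most $Cn^{-2}$. Since $\int\kappa=\gamma$, the second has norm at most $\gamma^{-1}\|\partial_x\dot V_{n+1}\|_2\int|x\kappa(x)|dx$. Thus $\|b_n\|_2\le Cn^{-4/3}$.

Using $f_i\ge0$, $z_{n+1}\ge0$, and $\|f_i\|_2\le\|f_0\|_2$, we obtain
\[
\langle f_{i+1},z_{n+1}\rangle\ge\langle f_i,\tilde g_0*z_{n+1}\rangle\ge\langle f_i,z_n\rangle-Cn^{-4/3}\|f_0\|_2 .
\]
Take $n=N+i$ and sum over $i$. For every $N\ge1$,
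\begin{equation}\label{surv}
\lim_{i\to\infty}\|f_i\|_2\ge\langle f_0,z_N\rangle-CN^{-1/3}\|f_0\|_2 .
\end{equation}
As $N\to\infty$, $N^{1/6}z_N$ converges pointwise to $c_0\Ai(0)^2>0$. If $f_0\ne0$, Fatou's lemma gives $\liminf_NN^{1/6}\langle f_0,z_N\rangle>0$. The right-hand side of \eqref{surv} is therefore positive for large $N$. Furthermore, $\|z_N-V_N\|_2\to0$, because the $V_N$ are increasingly wide dilates of one function. So for $f_0=V_N$ the right-hand side of \eqref{surv} tends to one. This proves both claims about \eqref{iter}.

Finally, let $g_0$ be an extremal-phase Daubechies scaling function with $k\ge2$ \cite[Chapter 6]{Daub}. Up to translation and reflection, $\wh{g_0}(\xi)=\prod_{j\ge1}H(e^{-2\pi i2^{-j}\xi})$, where $H$ is a non-constant real polynomial with $H(1)=1$ and no zeros in the open unit disc. Moreover, $|H(e^{is})|\le1$ and $\log|H(e^{is})|=O(s^{2k})$. The absence of zeros makes $\vartheta(t):=\arg H(e^{it})$ the conjugate function of $\log|H(e^{it})|$:
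\[
\vartheta(t)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\cot\Big(\frac{t-s}2\Big)\log|H(e^{is})|\,ds .
\]
Since $\log|H(e^{is})|$ is smooth near $s=0$ and vanishes there to order at least four,
\[
\vartheta'''(0)=\frac1{16\pi}\int_{-\pi}^\pi\cot'''(s/2)\,\log|H(e^{is})|\,ds .
\]
Both factors in the integrand are negative a.e., so $\vartheta'''(0)>0$. The third derivative of $\arg\wh{g_0}$ at the origin equals $(2\pi)^3\int(x-b)^3g_0$. By the product formula it also equals $-(2\pi)^3\vartheta'''(0)/7$. Hence $\int(x-b)^3g_0\ne0$. \qed

\end{document}
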